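\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newcommand{\tC}{\widetilde C}
\newcommand{\tD}{\widetilde D}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Limits on the Quantum Optical Realization of\\
Classical Linear Systems with Finite Pump Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
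\maketitle

\begin{abstract}
Wang, Nurdin, Zhang and James showed that a class of stable classical linear
systems can be embedded exactly in stable quantum linear systems. Their
optical implementation is a limit of infinitely strong pumps. This paper
determines what stable networks of cavities, passive optics and parametric
crystals can achieve when no squeezing rate exceeds $\kappa$. The target is a
stable transfer function $[\,g(s)\ \ D\,]$ with $DD^T=I$ and
$g(s)\sim G_ds^{-d}$ at infinity, where $d\geq1$ and $G_d\neq0$. The error is
the $H^\infty$ norm over all input quadratures. No finite $\kappa$ gives an
exact realization, and the infimal error is
$(\frac12+o(1))\|G_d\|^2\kappa^{-2d}$. With a fixed large number $N$ of
oscillators, the best exponent falls from $2d$ to $2d-d/(2N)+O(N^{-2})$. To
come within a sufficiently large constant factor of the infimal error,
$(\frac d2+o(1))\log\kappa/\log\log\kappa$ oscillators are necessary and
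sufficient. We also characterize the classical transfer functions that can be
approximated arbitrarily well at a given pump strength.
\end{abstract}

\noindent\emph{Key words:} Classical linear stochastic system; Quantum optical
realization; Parametric amplifier; Fundamental limitations; Measurement
feedback control.

\section{Introduction and Motivation}\label{sec:intro}

A classical controller can be built from quantum optical components by
representing it as a commutative subsystem of a quantum linear system
\cite{JNP}. Wang, Nurdin, Zhang and James \cite{WNZJ} gave such a realization
that is both exact and stable. Their leading example is
\begin{equation}\label{eq:example}
d\xi=-\xi\,dt+dv_1,\qquad dy=\xi\,dt+dv_2 .
\end{equation}
The quantum system they obtain couples to its input fields through creation
operators as well as annihilation operators, which a mirror cannot do.
Following Nurdin, James and Doherty \cite{NJD}, they implement each coupling
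with a pumped crystal and a fast auxiliary cavity. The desired equations are
recovered as the pump strength tends to infinity.

The purpose of this paper is to determine how far this implementation can be
improved. The question bears on the main motivation of \cite{WNZJ}, which is
speed: to run a network faster, one must increase its pump strength in
proportion. We therefore bound the largest squeezing rate by $\kappa$, allow
any stable network, and measure the error in the $H^\infty$ norm. For
\eqref{eq:example} the infimal error turns out to be exactly
\[
\sqrt{1+(1+\kappa)^{-2}}-1 .
\]
For a general stable system with normalized feedthrough, whose strictly proper
part has relative degree $d$, we find the infimal error to leading order. It
is an explicit constant times $\kappa^{-2d}$ (Theorem~\ref{thm:error}).

The main result concerns the size of the network. The ideal realization of
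\cite{WNZJ} has one oscillator for each classical state. By contrast, no fixed
number of oscillators attains the order $\kappa^{-2d}$, even for
\eqref{eq:example}. The number needed to come within a large constant factor
of the infimal error is asymptotic to $\frac d2\log\kappa/\log\log\kappa$,
whatever the numbers of states, inputs and outputs (Theorem~\ref{thm:size}).
In our construction almost all of these oscillators are invisible at the
classical output. Their only task is to stabilize the conjugate quadratures.

Later synthesis methods retain the idealizations of \cite{NJD,WNZJ}. The
cascade realizations of \cite{NGP} and the feedback realizations of \cite{GP}
allow active couplings or ideal static squeezers, and an ideal squeezer is
itself a limit of infinite pump strength \cite{GJN}. The filter designs of
\cite{BNCM} use adiabatic elimination. Bandwidth limits are classical for
negative resistance and parametric amplifiers \cite{Aron}, and a sharp
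infinite-order limit was recently found for passive multiresonator memories
\cite{Chu}. To our knowledge, neither the optimal error at finite pump strength
nor the number of oscillators it requires was known. The frequency shift in
Theorem~\ref{thm:closure} is Darlington's idea of predistortion \cite{Dar}.
The lower bound in Theorem~\ref{thm:size} uses the classical arguments behind
the Bernstein--Walsh inequality and Kolmogorov's weak type inequality; see
\cite{Gar} for the latter and for the facts on $H^\infty$ that we need.

Section~\ref{sec:prelim} describes the classical systems and the optical
networks. Section~\ref{sec:main} states and proves the main results and works
out the example \eqref{eq:example}. Section~\ref{sec:app} draws consequences
for measurement feedback control. It also treats the case in which only the
statistics of $v_2$ matter, where the error law is replaced by a threshold.
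Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for
the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $X^\dagger$ for the
conjugate transpose. The vector $\one_k$ has $k$ entries equal to one, and
$J_k=\left[\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right]$. A
rational matrix is \emph{stable} if it is real and proper and has no pole in
$\Re s\geq0$. Then $\|F\|_\infty=\sup_{\Re s\geq0}\|F(s)\|$. The relation
$X\lesssim Y$ means $X\leq cY$, where $c$ depends only on the classical system
unless stated otherwise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical linear systems}

As in \cite{WNZJ}, the classical systems are
\begin{equation}\label{eq:classical}
d\xi=A\xi\,dt+B\,dv_1,\qquad dy=C\xi\,dt+D\,dv_2 ,
\end{equation}
with real matrices, $n$ states and $n_y$ outputs. The transfer function from
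$(v_1,v_2)$ to $y$ is
\[
\Xi_C(s)=[\,g(s)\ \ D\,],\qquad g(s)=C(sI-A)^{-1}B .
\]
If $g\neq0$, its \emph{relative degree} is the least $d\geq1$ with
$G_d:=CA^{d-1}B\neq0$. Thus $d\leq n$ and $g(s)=G_ds^{-d}+O(|s|^{-d-1})$. For
$A$ Hurwitz we put
\begin{equation}\label{eq:delta}
\delta(\kappa)=\sup_{\Re s\geq\kappa}\|g(s)\| ,\qquad\text{so that}\qquad
\delta(\kappa)=\|G_d\|\kappa^{-d}\bigl(1+O(\kappa^{-1})\bigr).
\end{equation}

\subsection{Quantum linear systems with finite pump strength}

A \emph{network} with $N\geq1$ oscillators and $m$ fields is a quantum linear
stochastic system
\[
dx=\tA x\,dt+\tB\,dw,\qquad dz=\tC x\,dt+\tD\,dw
\]
with real matrices satisfying
\begin{equation}\label{eq:network}
\tA=J_NR-\tfrac12\tB\tB^T,\qquad J_N\tB=\tB J_m,\qquad \tC=-\tD\tB^T ,
\end{equation}
where $R=R^T$, and $\tD$ is orthogonal and commutes with $J_m$. The vectors
$x,w,z$ list position quadratures first and momentum quadratures second. A
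matrix of the form $JR$ with $R=R^T$ is called \emph{Hamiltonian}. The network
is \emph{stable} if $\tA$ is Hurwitz.

Conditions \eqref{eq:network} say that the fields meet only mirrors, beam
splitters and phase shifters, while the quadratic Hamiltonian of the
oscillators is arbitrary. This covers the hardware in Example~1 of \cite{WNZJ}
before its auxiliary cavities are eliminated. Losses are represented by
further fields.

The pumps enter through the symmetric part of $J_NR$,
\[
\chi=\tfrac12(J_NR-RJ_N)=\tfrac12(\tA+\tA^T+\tB\tB^T).
\]
We call $\|\chi\|$ the \emph{pump strength}. If the crystals contribute
$\sum_kX_{jk}a_k^*$ to the drift of the annihilation operator $a_j$, then
$\|\chi\|=\|X\|$. Note that $J_N\tA J_N^T=\tA-2\chi$. A change of time scale
$(\tA,\tB)\mapsto(\lambda\tA,\sqrt\lambda\,\tB)$ multiplies $\chi$ by
$\lambda$.

The transfer function is
\[
\Xi_Q(s)=\tD\bigl(I-\tB^T\Phi(s)\tB\bigr),\qquad \Phi(s)=(sI-\tA)^{-1}.
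\]

\begin{lemma}\label{lem:basic}
A stable network of pump strength at most $\kappa$ satisfies
\[
\Xi_Q(s)J\,\Xi_Q(-s)^T=J,\qquad\text{and}\qquad
\|\Xi_Q(s)\|\leq1\ \text{ for }\Re s\geq\kappa .
\]
\end{lemma}

\begin{proof}
The first identity is standard. It follows on expanding the product and using
$\tB J\tB^T=(sI-\tA)J+J(-sI-\tA^T)$. For the second, take a complex vector $w$
and put $x=\Phi(s)\tB w$. Then
\[
|w|^2-|\Xi_Q(s)w|^2=2\Re\,x^\dagger(sI-\tA)x-|\tB^Tx|^2
=2x^\dagger\bigl((\Re s)I-\chi\bigr)x\geq0 . \qedhere
\]
\end{proof}

\subsection{Network synthesis}\label{sec:synthesis}

We use three building blocks.

\emph{Real networks.} Let $\sA,\sB,\sD$ be real matrices with $\sD\sD^T=I$, and
complete the rows of $\sD$ to an orthogonal matrix $O$. Then
\begin{equation}\label{eq:real}
\tA=\diag(\sA,\,-\sA^T-\sB\sB^T),\qquad \tB=\diag(\sB,\sB),\qquad
\tD=\diag(O,O)
\end{equation}
define a network of pump strength $\frac12\|\sA+\sA^T+\sB\sB^T\|$. Its first
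position outputs depend only on the position inputs, through the transfer
function $\sD-\sD\sB^T(sI-\sA)^{-1}\sB$. Stability requires both blocks of
$\tA$ to be Hurwitz.

\emph{Series connections.} Feed the outputs of one network with $\tD=I$ into a
second network, padding both with uncoupled fields if necessary. The result has
\[
\tA=\begin{bmatrix}\tA_1&0\\-\tB_2\tB_1^T&\tA_2\end{bmatrix},\qquad
\tB=\begin{bmatrix}\tB_1\\ \tB_2\end{bmatrix}.
\]
The off-diagonal part of $\tA+\frac12\tB\tB^T$ is skew-symmetric and commutes
with $\diag(J,J)$. Hence, after reordering coordinates, this is a network with
$\chi=\diag(\chi_1,\chi_2)$.

\emph{Chains.} The third block obtains a filter of order $2L$ from only $L$
oscillators. It starts from Ostrogradsky's Hamiltonian form of the equation
$q^{(2L)}=0$. Let $e_q,e_p\in\mathbb R^{2L}$ be the coordinate vectors of the
position and momentum of the first oscillator.

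\begin{lemma}\label{lem:chain}
Let $\phi(s)=s^{2L}+\sum_{l=1}^{2L}\phi_ls^{2L-l}$ be a real polynomial with
$\gamma:=\phi_1>0$ and $\sum_l|\phi_l|\leq2\gamma\leq1$. There is a network,
not necessarily stable, with $L$ oscillators, one field,
$\tB_c=\sqrt\gamma\,[\,e_q\ \ e_p\,]$ and $\|\tA_c\|\leq10$, such that
\[
\det(sI-\tA_c)=\phi(s),\qquad e_q^T(sI-\tA_c)^{-1}e_p=1/\phi(s).
\]
\end{lemma}

\begin{proof}
Let $K$ be the Hamiltonian matrix of the equations
\[
\dot q_j=q_{j+1}\ \ (j<L),\qquad \dot q_L=(-1)^{L-1}p_L,\qquad
\dot p_j=-p_{j-1}\ \ (j>1),\qquad \dot p_1=0 .
\]
Then $\|K\|=1$. The derivatives of $q_1$ of orders $0,\dots,2L-1$ are
$q_1,\dots,q_L,\pm p_L,\dots,\pm p_2,p_1$. Thus, up to signs and order of the
coordinates, $K-e_p\ell^T$ is the companion matrix of $\phi$ for a suitable
\[
\ell^Tx=\gamma\,(p_1+\alpha q_1+r^Tx'),\qquad |\alpha|+|r|\leq1 .
\]
Here $x'$ collects the coordinates of the other $L-1$ oscillators. In
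particular $e_q^T(sI-K+e_p\ell^T)^{-1}e_p=1/\phi(s)$.

The map
\[
S:\ (q_1,\,p_1,\,x')\mapsto
(q_1,\ p_1+\alpha q_1+r^Tx',\ x'+q_1J_{L-1}^Tr)
\]
preserves the commutation relations, so it is symplectic. It satisfies
$\|S^{-1}\|=\|S\|\leq3$, $Se_p=e_p$, $e_q^TS=e_q^T$ and
$\gamma e_p^TS=\ell^T$. Put
\[
\tA_c=S(K-e_p\ell^T)S^{-1}=SKS^{-1}-\gamma e_pe_p^T .
\]
Then
$\tA_c+\frac12\tB_c\tB_c^T=SKS^{-1}+\frac\gamma2(e_qe_q^T-e_pe_p^T)$ is
Hamiltonian, so \eqref{eq:network} holds. The other claims follow from the
properties of $S$.
\end{proof}

\section{Quantum Physical Realization with Finite Pump Strength}
\label{sec:main}

Let $F$ be a stable rational matrix with $n_y$ rows. We identify its inputs and
outputs with the first position quadratures of $w$ and $z$, and put
$M_o=[\,I_{n_y}\ \ 0\,]$.

\begin{definition}\label{def:error}
The \emph{error} of a stable network as a realization of $F$ is
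\[
\bigl\|M_o\Xi_Q-[\,F\ \ 0\,]\bigr\|_\infty .
\]
We call $F$ \emph{$\kappa$-approximable} if stable networks of pump strength at
most $\kappa$ realize it with arbitrarily small error. For $F=\Xi_C$, let
$\eps(\kappa)$ be the infimum of the errors of these networks. Let
$\eps_N(\kappa)$ be the infimum over those with at most $N$ oscillators.
\end{definition}

\begin{remark}
The zero block charges the network for noise that reaches $y$ from conjugate
quadratures or from additional fields. The ideal realization of \cite{WNZJ} has
no such noise. We do not restrict the number of fields, the passive coupling
rates or the photon numbers, and the network need not contain a commutative
subsystem.
\end{remark}

\begin{assumption}\label{ass}
The system \eqref{eq:classical} satisfies the following conditions.
\begin{enumerate}
\item $A$ is Hurwitz.
\item $(A,B,C)$ is minimal and $n\geq1$.
\item $DD^T=I$.
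\end{enumerate}
\end{assumption}

Minimality costs nothing, since only the transfer function enters
Definition~\ref{def:error}. In \cite{WNZJ} the matrix $D$ has full row rank,
and the third condition is then a normalization of the output. It is necessary
for small error, because $\tD$ is orthogonal.

\subsection{The infimal error}

\begin{theorem}\label{thm:closure}
Let $\kappa>0$. A nonconstant stable rational matrix $F$ is
$\kappa$-approximable if and only if
\[
F(\infty)F(\infty)^T=I\qquad\text{and}\qquad
\|F(s)\|\leq1\ \text{ for }\Re s\geq\kappa .
\]
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic} and the orthogonality of $\tD$.

For sufficiency we use the bounded real lemma \cite{AV}. It states that a
minimal realization $(A',B',C',D')$ of a stable rational matrix of $H^\infty$
norm at most one admits real matrices $P>0$, $Y$ and $Y_0$ with
\[
A'P+PA'^T+B'B'^T=-YY^T,\qquad PC'^T+B'D'^T=-YY_0^T,\qquad I-D'D'^T=Y_0Y_0^T .
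\]
Let $(A_F,B_F,C_F,D_F)$ be a minimal realization of $F$, and apply the lemma to
$F(s+\kappa)$. Here $Y_0=0$. In coordinates with $P=I$ we get
\[
A_F+A_F^T+B_FB_F^T+YY^T=2\kappa I,\qquad C_F=-D_FB_F^T .
\]
Take the real network with $\sA=A_F$, $\sB=[\,B_F\ \ Y\,]$ and
$\sD=[\,D_F\ \ 0\,]$. Its pump strength is $\kappa$. Its momentum block is
$A_F-2\kappa I$, so it is stable. Its transfer function is $[\,F\ \ F_1\,]$,
where $F_1=C_F(sI-A_F)^{-1}Y$ is strictly proper.

To suppress $F_1$ we squeeze the additional inputs. The scalar real network
with $\sA=-3\kappa$, $\sB=2\sqrt\kappa$ and $\sD=1$ has pump strength $\kappa$
and momentum block $-\kappa$. Its transfer function is
$f(s)=(s-\kappa)/(s+3\kappa)$. Place $j$ copies in series before each
additional input. The result is stable, has pump strength $\kappa$, and has
error $\|F_1f^j\|_\infty$. This tends to zero, since $|f(i\omega)|<1$ for every
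real $\omega$ and $F_1(\infty)=0$.
\end{proof}

\begin{theorem}\label{thm:error}
Under Assumption~\ref{ass}, for every $\kappa>0$,
\[
\eps(\kappa)\geq\sqrt{1+\delta(\kappa)^2}-1>0 .
\]
If $\delta(\kappa)<1$, then also $\eps(\kappa)\leq1-\sqrt{1-\delta(\kappa)^2}$.
Consequently
\[
\eps(\kappa)=\tfrac12\|G_d\|^2\kappa^{-2d}\bigl(1+O(\kappa^{-1})\bigr)
\qquad(\kappa\to\infty).
\]
\end{theorem}

\begin{proof}
We have $\|\Xi_C(s)\|^2=1+\|g(s)\|^2$, while $\|M_o\Xi_Q(s)\|\leq1$ for
$\Re s\geq\kappa$. This gives the lower bound.

For the upper bound, take $t\in(0,1]$ with $2t-t^2>\delta(\kappa)^2$. For
$\Gamma>0$ put $u(s)=\Gamma/(s+\Gamma)$ and $F=[\,g\ \ (1-tu)D\,]$. On the
right half-plane $\Re u\geq|u|^2$, and hence
\begin{equation}\label{eq:u}
|1-tu|^2\leq1-(2t-t^2)|u|^2 .
\end{equation}
Therefore $\|F\|^2\leq1-|u|^2\bigl(2t-t^2-\|g/u\|^2\bigr)$. Since $sg(s)$ is
bounded, $g/u\to g$ uniformly as $\Gamma\to\infty$. For large $\Gamma$,
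Theorem~\ref{thm:closure} shows that $F$ is $\kappa$-approximable. As
$\|F-\Xi_C\|_\infty=t$, the upper bound follows. The asymptotic formula follows
from \eqref{eq:delta}.
\end{proof}

\begin{remark}
The lower bound does not hinge on extremely high frequencies. Suppose the error
is at most $\eps$ for $|\omega|\leq\Omega$, and at most a fixed constant $K$
elsewhere. The logarithm of the norm of the error is subharmonic, so
\[
\eps^{1-\tau}K^\tau\geq\sqrt{1+\|g(\kappa)\|^2}-1,\qquad
\tau=\tfrac2\pi\arctan(\kappa/\Omega).
\]
Thus $\eps\geq(\frac12-o(1))\|G_d\|^2\kappa^{-2d}$ as soon as
$\Omega/(\kappa\log\kappa)\to\infty$.
\end{remark}

\subsection{The number of oscillators}

The proof of Theorem~\ref{thm:closure} uses arbitrarily many oscillators. For
$\Lambda>1$, let $N_\Lambda(\kappa)$ be the least number of oscillators in a
stable network of pump strength at most $\kappa$ that realizes $\Xi_C$ with
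error at most $\Lambda\,\eps(\kappa)$.

\begin{theorem}\label{thm:size}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Fix $N>n+n_y$. For all large $\kappa$,
\[
\frac{\kappa^{-2d+\frac{2d}{4N+3}}}{\log\kappa}\ \lesssim\ \eps_N(\kappa)\
\lesssim\ \kappa^{-2d+\frac{2d}{4(N-n-n_y)+1}} ,
\]
where the constant on the left may depend on $N$.
\item There is a constant $\Lambda_0$, depending only on the classical system,
such that for every fixed $\Lambda\geq\Lambda_0$,
\[
N_\Lambda(\kappa)=\Bigl(\frac d2+o(1)\Bigr)\frac{\log\kappa}{\log\log\kappa}
\qquad(\kappa\to\infty).
\]
\end{enumerate}
\end{theorem}

The theorem follows from a lower bound and a construction, both uniform in the
number of oscillators. Put $\varrho(u)=u\log(\mathrm e+1/u)$ for $u>0$. This
function is increasing and $\varrho(u)/u$ is decreasing, so $\varrho$ is
subadditive.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass} hold, and let $\kappa$ exceed a constant depending
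only on the classical system. Suppose that a stable network with $N$
oscillators and pump strength at most $\kappa$ realizes $\Xi_C$ with error
$\eps\leq\kappa^{-2d+1/2}$. Then
\begin{equation}\label{eq:lower}
\kappa^{-2d}\lesssim\eps\,\varrho\bigl(N\eps^{1/(4N+2)}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The idea is to study the output quadrature conjugate to $y$. The pump bound
makes the strictly proper part $k$ of its transfer function very small on a
half-plane. For nearly optimal error, the commutation relations force $k$ to be
large on part of the imaginary axis. A rational function of low degree cannot
do both.

\emph{Step 1: an identity.} Rescale time so that $\|\chi\|\leq1$. The target
becomes $[\,g(\kappa s)\ \ D\,]$ and the error is unchanged. Choose a real unit
vector $\ell$ with $|\ell^TG_d|=\|G_d\|$. Define the unit row
$r=\ell^TM_o\tD$, the column $b=\tB r^T$, and the row
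$\hat g(s)=[\,\ell^Tg(\kappa s)\ \ 0\,]$ of length $2m$. Evaluating the error
at infinity gives $|r-[\,0\ \ \ell^TD\ \ 0\,]|\leq\eps$. Hence
\begin{equation}\label{eq:F}
F:=\ell^TM_o\Xi_Q=r-b^T\Phi\tB=r+\hat g+e,\qquad \|e\|_\infty\leq2\eps .
\end{equation}
The conjugate output has transfer function
\[
\ell^TM_oJ\,\Xi_Q=rJ+k,\qquad k=-b^TJ\Phi\tB .
\]
Introduce the scalar functions
\[
h=b^T\Phi b=1-Fr^T,\qquad
h_1=b^TJ\Phi J^Tb=b^T(sI-\tA+2\chi)^{-1}b .
\]
Since $h=-\hat gr^T-er^T$ and $|\hat gr^T|\leq\eps|\hat g|$, we have
\begin{equation}\label{eq:hsmall}
\|h\|_\infty\leq(2+\|g\|_\infty)\,\eps .
\end{equation}
Lemma~\ref{lem:basic} gives $F(-s)J\,(rJ+k(s))^T=1$. Also $rJk^T=-h_1$.
Therefore
\begin{equation}\label{eq:identity}
h(-s)+h_1(s)=\bigl(\hat g(-s)+e(-s)\bigr)J\,k(s)^T .
\end{equation}

\emph{Step 2: consequences of the pump bound.} For every complex vector $x$,
\[
\Re\,x^\dagger(sI-\tA)x=\Re\,x^\dagger(sI-\tA^T)x
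\geq(\Re s-1)|x|^2+\tfrac12|\tB^Tx|^2 .
\]
Apply this to $x=\Phi b$, $x=\Phi^Tb$ and $x=\Phi^TJ^Tb$. We find that
$\Re h\geq0$ for $\Re s\geq1$, and that for $\Re s\geq2$,
\begin{equation}\label{eq:energy}
\Re h\geq|\Phi b|^2,\qquad \Re h\geq\tfrac12|F-r|^2,\qquad
\Re h_1\geq|b^TJ\Phi|^2+\tfrac12|k|^2 .
\end{equation}
The resolvent identity gives $h-h_1=2b^TJ\Phi J^T\chi\Phi b$. For $\Re s\geq2$
it follows that $|h-h_1|\leq2\sqrt{|h||h_1|}$, and so
$|h_1|\leq(1+\sqrt2)^2|h|\leq6|h|$. With \eqref{eq:hsmall} and
\eqref{eq:energy}, this yields
\begin{equation}\label{eq:ksmall}
|k(s)|\leq\sigma\quad(\Re s\geq2),\qquad
\sigma^2:=12\,(2+\|g\|_\infty)\,\eps .
\end{equation}

Harnack's inequality in the half-plane $\Re s>1$ gives $h(4)\geq h(2)/3$. By
\eqref{eq:F} and \eqref{eq:energy}, $h(2)\geq\frac12|\hat g(2)+e(2)|^2$. For
fixed $s\neq0$ we have $|\hat g(s)|\sim\|G_d\|\,|\kappa s|^{-d}$, while
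$\eps=o(\kappa^{-d})$. Thus
\begin{equation}\label{eq:gap}
h(4)-\tfrac12|\hat g(-4)|^2\geq
\Bigl(\frac{4^{-d}}6-\frac{16^{-d}}2-o(1)\Bigr)\|G_d\|^2\kappa^{-2d}
\gtrsim\kappa^{-2d}.
\end{equation}

\emph{Step 3: the size of $k$ on the axis.} Put $a=\sigma^{1/(2N+1)}$, so that
$a\lesssim\eps^{1/(4N+2)}$. If $a>\frac12$, then \eqref{eq:lower} follows from
Theorem~\ref{thm:error}. Assume $a\leq\frac12$.

Let $\lambda_1,\dots,\lambda_{2N}$ be the eigenvalues of $\tA$. The row
$k(s)\prod_j(s-\lambda_j)/(s-4+\bar\lambda_j)$ is bounded and analytic in
$\Re s\leq2$. By \eqref{eq:ksmall} its norm is at most $\sigma$ on the line
$\Re s=2$, and hence in the whole half-plane. Since
$|i\omega+\bar\lambda_j|=|i\omega-\lambda_j|$, we obtain
\[
\frac{|k(i\omega)|}a\leq
\prod_{j=1}^{2N}a\Bigl(1+\frac4{|\omega-\Im\lambda_j|}\Bigr).
\]
A factor exceeds one only if $|\omega-\Im\lambda_j|<4$, and it is then at most
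$8a/|\omega-\Im\lambda_j|$. Let $dP=4\,d\omega/(\pi(16+\omega^2))$ be the
Poisson measure of the point $s=4$. Its density is at most $1/(4\pi)$, and
$\int\log^+(8a/|x|)\,dx=16a$. Hence
\begin{equation}\label{eq:logint}
\int\log^+\bigl(|k|/a\bigr)\,dP\leq3Na .
\end{equation}

\emph{Step 4: a test function.} Let $\psi_0$ be the outer function on the right
half-plane with boundary modulus $\min\{1,a/|k|\}$ and $\psi_0(4)>0$. Let
\[
\psi(s)=\psi_0(s)\,\frac{\det(sI+A/\kappa)}{\det(sI-A/\kappa)} .
\]
The second factor is inner. It cancels the poles of $\hat g(-s)$, and its value
at $s=4$ is $1-O(\kappa^{-1})$. So $|\psi|\leq1$, the function
$\psi(s)\hat g(-s)$ is bounded and analytic in $\Re s>0$, and $|\psi k|\leq a$
on the axis. Moreover $\psi(4)\in(0,1)$, and \eqref{eq:logint} gives
\[
u_0:=1-\psi(4)\lesssim Na+\kappa^{-1}.
\]

The function $U=1-\psi$ satisfies $\Re U\geq0$ and $|U|\leq2$. For $\lambda>0$,
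the real part of $U/(U+\lambda)$ is nonnegative, and it is at least $\frac12$
where $|U|\geq\lambda$. The mean value property gives
$P(|U|\geq\lambda)\leq2u_0/(u_0+\lambda)$. Integrating over
$0<\lambda\leq2$,
\begin{equation}\label{eq:weak}
\int|1-\psi|\,dP\leq2u_0\log(1+2/u_0)\lesssim\varrho(Na)+\varrho(\kappa^{-1}).
\end{equation}

Now multiply \eqref{eq:identity} by $\psi$ and integrate against $P$. On the
axis $h(-s)=\overline{h(s)}$, so
\[
\Bigl|\int\bar h\,\psi\,dP
+\psi(4)\bigl(h_1(4)-\hat g(-4)J\,k(4)^T\bigr)\Bigr|\leq2\eps a .
\]
By \eqref{eq:energy},
\[
h_1(4)-\hat g(-4)J\,k(4)^T\geq\tfrac12|k(4)|^2-|\hat g(-4)|\,|k(4)|
\geq-\tfrac12|\hat g(-4)|^2 .
\]
Since $\int\bar h\,dP=h(4)$, we conclude that
\[
h(4)-\tfrac12|\hat g(-4)|^2\leq2\eps a+\|h\|_\infty\int|1-\psi|\,dP .
\]
Together with \eqref{eq:hsmall}, \eqref{eq:gap} and \eqref{eq:weak}, this gives
$\kappa^{-2d}\lesssim\eps\varrho(Na)+\eps\varrho(\kappa^{-1})$. The last term
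is $o(\kappa^{-2d})$ by the hypothesis on $\eps$, and \eqref{eq:lower} follows.
\end{proof}

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass} hold, and let $\kappa$ exceed a constant depending
only on the classical system. For all integers $1\leq M\leq L$ there is a
stable network with $n+n_yM+L$ oscillators and pump strength at most $\kappa$
that realizes $\Xi_C$ with error
\begin{equation}\label{eq:upper}
\eps\lesssim\kappa^{-2d}\Bigl(1+\frac{\kappa^{2d/(4L+1)}}M\Bigr).
\end{equation}
It has one field in addition to those carrying $v_1$ and $v_2$.
\end{proposition}

\begin{proof}
We add $n_yM$ slow, weakly coupled oscillators, through which $\xi$ can be read
out without being driven by $v_2$. Their momenta are unstable. We then
stabilize these momenta with a chain from Lemma~\ref{lem:chain}, in a way that
leaves $y$ unchanged. Below, ``bounded'' means bounded by a constant depending
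only on the classical system.

\emph{Step 1: coordinates.} Use the time unit $1/\kappa_0$, where $\kappa_0$ is
large and will be a fixed multiple of $\kappa$. In this proof $g$ denotes the
rescaled function $g(\kappa_0s)$. Choose a minimal realization $(A,B,C)$ of it
in which the controllability Gramian of $(A-I,B)$ is the identity:
\begin{equation}\label{eq:gram}
A+A^T+BB^T=2I .
\end{equation}
The eigenvalues of $A$ are $O(\kappa_0^{-1})$. The identities
\[
\|B\|_F^2=2n-2\tr A,\qquad \|A\|_F^2=\tfrac12\|2I-BB^T\|_F^2-\tr A^2
\]
show that $A$ and $B$ are bounded and that $\|B\|\geq1$. Also
\[
\|C\|_F^2=\frac1{2\pi}\int\|g(1+i\omega)\|_F^2\,d\omega\lesssim\kappa_0^{-2d}.
\]
Fix a constant $c_1$ such that $\mu:=c_1\kappa_0^{-d}\geq2\|B\|\|C\|$. We may
assume $\mu\leq1$. Put
\begin{equation}\label{eq:a}
c_0=(2n_y+2)^{n_y+1},\qquad
a=\min\Bigl\{\frac{\mu^{2/(4L+1)}}{c_0},\ \frac1{4Mn_y^2}\Bigr\}.
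\end{equation}

\emph{Step 2: the slow oscillators.} For $1\leq j\leq n_y$, let $Z_j$ be the
$M\times M$ lower triangular matrix with $-ja$ on the diagonal and $-2ja$
everywhere below it. With $c=\one_M/\sqrt M$,
\begin{equation}\label{eq:Z}
Z_j+Z_j^T=-2Mja\,cc^T .
\end{equation}
Put $Z=\diag(Z_1,\dots,Z_{n_y})$ and $E=\diag(c,\dots,c)$. Then $Z$ is bounded
and $E^TE=I_{n_y}$. The matrix $H(s)=E^T(sI-Z)^{-1}E$ is diagonal. By
\eqref{eq:Z}, its entries satisfy $\Re H_j=Mja|H_j|^2$ on the imaginary axis.
Hence $\|H\|_\infty\leq1/(Ma)$.

Write $\one=\one_{n_y}$, and define
\[
Q=I+\one\one^T,\qquad W=\mu^{-1}EC,\qquad
T=\begin{bmatrix}I&0\\W&I\end{bmatrix}.
\]
Thus $\|B\|\|W\|\leq\frac12$. Take the real network with inputs $v_1$, $v_2$
and a scalar $v_3$ given by $\sD=[\,0\ \ D\ \ 0\,]$ and
\[
\sA=T\begin{bmatrix}A&0\\-\mu^2EQE^TW&Z-\mu^2EQE^T\end{bmatrix}T^{-1},\qquad
\sB=T\begin{bmatrix}B&0&0\\0&-\mu ED&\mu E\one\end{bmatrix}.
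\]
Let $q,p$ be its positions and momenta. Use the canonical coordinates
$(\xi,\zeta)=T^{-1}q$ and $(\theta,\vartheta)=T^Tp$. With
$y_0=C\xi+\mu E^T\zeta$, the position equations are
\begin{equation}\label{eq:positions}
\begin{aligned}
d\xi&=A\xi\,dt+B\,dv_1,\\
d\zeta&=(Z\zeta-\mu EQy_0)\,dt+\mu E(\one\,dv_3-D\,dv_2),\\
dy&=y_0\,dt+D\,dv_2 .
\end{aligned}
\end{equation}

The matrix $\sA$ is Hurwitz. Indeed, by \eqref{eq:Z}, an eigenvector of
$Z-\mu^2EQE^T$ with eigenvalue in $\Re s\geq0$ would lie in $\ker E^T$. It
would then be an eigenvector of the Hurwitz matrix $Z$ with the same
eigenvalue.

By \eqref{eq:positions}, the transfer function from $(v_1,v_2,v_3)$ to $y$
differs from $[\,g\ \ D\ \ 0\,]$ by
\[
\mu^2(I+\mu^2HQ)^{-1}H\,[\,-Qg\ \ -D\ \ \one\,].
\]
By \eqref{eq:a},
\[
\mu^2\|H\|_\infty\leq\frac{\mu^2}{Ma}
\lesssim\mu^2\Bigl(1+\frac{\mu^{-2/(4L+1)}}M\Bigr).
\]
This tends to zero with $\mu$, uniformly in $M$ and $L$. So the difference
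obeys the same bound, up to a constant.

\emph{Step 3: the momenta.} Direct multiplication gives
\[
T^{-1}(\sA+\sB\sB^T)T=\begin{bmatrix}A_1&BB^TW^T\\0&Z\end{bmatrix},\qquad
A_1=A+BB^T(I+W^TW).
\]
By \eqref{eq:real}, the drifts of $\theta$ and $\vartheta$ are therefore
$-A_1^T\theta$ and $-Z^T\vartheta-WBB^T\theta$. By \eqref{eq:gram} and
$\|B\|\|W\|\leq\frac12$, the symmetric part of $A_1$ is at least $\frac34I$.
Hence $-A_1^T$ is Hurwitz. Only the block $-Z^T$ is unstable. Its
characteristic polynomial is $\Pi(s)=\prod_{j=1}^{n_y}(s-ja)^M$.

\emph{Step 4: stabilization.} Before the static output mixing $O$, feed the
outgoing third field into a chain $(\tA_c,\tB_c)$ from Lemma~\ref{lem:chain},
with state $x_c$ and a polynomial $\phi$ to be chosen. The momentum quadrature
of this field has drift $-\mu\one^TE^T\vartheta$. The drift of its position
quadrature involves only $\xi$ and $\zeta$.

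For a real vector $\eta=(\eta_1,\dots,\eta_{n_y})$ with
$\eta_j\in\mathbb R^M$, also add a Hamiltonian proportional to
$(\eta^T\zeta)(e_q^Tx_c)$. Normalize it so that it adds $\eta\,e_q^Tx_c$ to the
drift of $\vartheta$ and $e_p\,\eta^T\zeta$ to that of $x_c$. It commutes with
$\xi$, $\zeta$ and $\theta$.

The result is a network for which \eqref{eq:positions} still holds. Its state
matrix is block triangular for the grouping $(\xi,\zeta)$, $\theta$,
$(\vartheta,x_c)$. The first two diagonal blocks are Hurwitz. The last is
\[
\mathcal A=\begin{bmatrix}-Z^T&\eta\,e_q^T\\
-\mu\sqrt\gamma\,e_p\one^TE^T&\tA_c\end{bmatrix}.
\]
A Schur complement and Lemma~\ref{lem:chain} give
\begin{equation}\label{eq:char}
\det(sI-\mathcal A)=\Pi(s)\Bigl(\phi(s)
+\mu\sqrt\gamma\sum_jc^T(sI+Z_j^T)^{-1}\eta_j\Bigr).
\end{equation}

To place all roots at $-t$, expand in partial fractions:
\[
f(s):=\frac{(s+t)^{2L+n_yM}}{\Pi(s)}=\phi(s)+\sum_jf_j(s),
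\]
where $\phi$ is a polynomial and $f_j$ is the principal part at $ja$. For
$t=0$, the coefficient $\phi_l$ is that of $x^l$ in $\prod_j(1-jax)^{-M}$. So
$\phi_1=M\sum_jja\leq\frac14$ and $0\leq\phi_l\leq\phi_1^l$, whence
$\sum_l|\phi_l|\leq\frac43\phi_1$. By continuity we can fix $t\in(0,a/2]$ for
which $\phi$ satisfies the hypotheses of Lemma~\ref{lem:chain}. Then
$\gamma=M\sum_jja+(2L+n_yM)t\geq Mja$ for every $j$.

Let $\|\cdot\|_2$ be the $L^2$ norm on the imaginary axis for the measure
$d\omega/2\pi$. Equation \eqref{eq:Z} identifies the controllability Gramian of
$(Z_j,c)$, and so
\[
\bigl\|c^T(sI+Z_j^T)^{-1}\eta_j\bigr\|_2^2=\frac{|\eta_j|^2}{2Mja}.
\]
Thus $\eta_j\mapsto c^T(sI+Z_j^T)^{-1}\eta_j$ is injective. By counting
dimensions, its range consists of all real principal parts at $ja$ of order at
most $M$. Choose $\eta_j$ with
$\mu\sqrt\gamma\,c^T(sI+Z_j^T)^{-1}\eta_j=f_j$. Then \eqref{eq:char} equals
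$(s+t)^{2L+n_yM}$, so the network is stable. Also
$\mu|\eta_j|\leq\sqrt2\,\|f_j\|_2$.

\emph{Step 5: the pump strength.} On the circle $|z-ja|=a/2$ we have
$|z+t|\leq(n_y+1)a$ and $|\Pi(z)|\geq(a/2)^{n_yM}$. Since $M\leq L$, this gives
$|f(z)|\leq(c_0a)^{2L}$. For $s$ on the axis,
$f_j(s)=\frac1{2\pi i}\oint f(z)(s-z)^{-1}dz$, and
$\|(s-z)^{-1}\|_2\leq a^{-1/2}$ for each $z$ on the circle. Therefore
\[
\mu|\eta_j|\leq\sqrt2\cdot\frac a2\cdot a^{-1/2}(c_0a)^{2L}
\leq(c_0a)^{2L+1/2}\leq\mu .
\]
So $\eta$ is bounded. The matrices $\tA$ and $\tB$ of the whole network now
consist of a fixed number of bounded blocks, and its pump strength is at most a
constant $c_2$. In the original time unit it is at most $c_2\kappa_0$. Take
$\kappa_0=\kappa/c_2$. The error bound of Step~2 becomes \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
(1) For the upper bound take $M=1$ and $L=N-n-n_y$ in
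Proposition~\ref{prop:upper}. For the lower bound, consider a network with at
most $N$ oscillators and error $\eps$. Since $2d/(4N+3)<\frac12$, we may assume
$\eps\leq\kappa^{-2d+1/2}$. The right side of \eqref{eq:lower} increases with
$N$, and $\eps\gtrsim\kappa^{-2d}$ by Theorem~\ref{thm:error}. Hence
$\kappa^{-2d}\lesssim N\eps^{(4N+3)/(4N+2)}\log\kappa$, which implies the
claim.

(2) If $\eps\leq\Lambda\,\eps(\kappa)$, then Theorem~\ref{thm:error} and
\eqref{eq:lower} give $N\eps^{1/(4N+2)}\geq c_\Lambda$ for a constant
$c_\Lambda>0$. Thus
\[
(4N+2)\log(N/c_\Lambda)\geq2d\log\kappa-O(1),
\]
and so $N\geq(\frac d2-o(1))\log\kappa/\log\log\kappa$.

Conversely, fix $\alpha>0$ and take
\[
L=\Bigl\lceil(1+\alpha)\,\frac d2\,\frac{\log\kappa}{\log\log\kappa}\Bigr\rceil,
\qquad M=\bigl\lceil(\log\kappa)^{1/(1+\alpha)}\bigr\rceil .
\]
Then $M=o(L)$ and $\kappa^{2d/(4L+1)}\leq M$. By Proposition~\ref{prop:upper}
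and Theorem~\ref{thm:error}, a network with $(1+o(1))L$ oscillators has error at
most $\Lambda_0\,\eps(\kappa)$, where $\Lambda_0$ does not depend on $\alpha$.
Let $\alpha\to0$.
\end{proof}

\begin{example}\label{ex:one}
For the system \eqref{eq:example} we have $g(s)=1/(s+1)$, $d=1$ and
$\delta=\delta(\kappa)=1/(1+\kappa)$. Here the lower bound of
Theorem~\ref{thm:error} is an equality for every $\kappa>0$:
\begin{equation}\label{eq:exact}
\eps(\kappa)=\sqrt{1+(1+\kappa)^{-2}}-1 .
\end{equation}
To see this, take $t$ with $1-(1+\delta^2)^{-1/2}<t\leq\frac12$, and put
$F=\Xi_C-tu\,[\,\delta\ \ 1\,]$ with $u=\Gamma/(s+\Gamma)$. By \eqref{eq:u},
\[
|F|^2\leq1-|u|^2\bigl(2t-t^2-|g/u-t\delta|^2\bigr).
\]
The function $g$ maps $\Re s\geq\kappa$ into the disc with diameter
$[0,\delta]$, so $|g-t\delta|\leq(1-t)\delta$ there. Our choice of $t$ gives
$(1-t)^2\delta^2<2t-t^2$. Hence $F$ is $\kappa$-approximable for large
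$\Gamma$. Its distance from $\Xi_C$ is $t\sqrt{1+\delta^2}$, and
\eqref{eq:exact} follows on decreasing $t$.

For comparison, the implementation in Example~1 of \cite{WNZJ} has scattering
matrix $-1$ at each auxiliary cavity. It is designed to be accurate well below
the linewidth of these cavities, and its $H^\infty$ error is at least $2$ for
every pump strength. A single degenerate parametric amplifier does converge
uniformly. The real network with $\sA=-1$,
$\sB=[\,\eps^{-1/2}\ \ -\eps^{1/2}\,]$ and $\sD=[\,0\ \ 1\,]$ is stable, has
error $\eps$, and has pump strength $\frac12(\eps+\eps^{-1})-1$. For
$\eps=10^{-4}$ this is about $5000$, whereas \eqref{eq:exact} shows that the
infimal pump strength is about $69.7$.
\end{example}

\section{Application}\label{sec:app}

In \cite{WNZJ} the quantum realization replaces the detector, electronic
controller and modulator of a measurement feedback loop. The input $v_1$ is the
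quadrature that would have been measured, and $v_2$ belongs to the beam that
would have been modulated. The error in Definition~\ref{def:error} is the
quantity to which the small gain theorem applies when a network is substituted
for the ideal controller.

Suppose the controller must run $\lambda$ times faster, so that $g(s)$ becomes
$g(s/\lambda)$. By rescaling time, the infimal error is $\eps(\kappa/\lambda)$.
Theorem~\ref{thm:error} then shows that the supremum of the speeds attainable
with error $\eps$ is
\[
\lambda_{\max}=(1+o(1))\,\kappa\Bigl(\frac{2\eps}{\|G_d\|^2}\Bigr)^{1/(2d)}
\qquad(\eps\to0).
\]
The speed is therefore set by the squeezing rate of the crystals, however fast
the passive components are.

This conclusion treats $v_2$ as an input whose transfer function must be
reproduced, as the definition of realization in \cite{WNZJ} does. In some loops
$v_2$ is only vacuum noise that is used nowhere else. One may then pass it
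through a scalar stable all-pass filter $\beta$ without changing the law of the
output. For this weaker requirement there is a threshold.

\begin{corollary}\label{cor:threshold}
Let Assumption~\ref{ass} hold and let $\kappa>0$. If $\delta(\kappa)<1$, then
$[\,g\ \ \beta D\,]$ is $\kappa$-approximable for some stable all-pass $\beta$.
If $\delta(\kappa)>1$, then in every stable network of pump strength at most
$\kappa$, the transfer function from $v_1$ to $y$ is at $H^\infty$ distance at
least $\delta(\kappa)-1$ from $g$.
\end{corollary}

\begin{proof}
The second claim follows from Lemma~\ref{lem:basic}. For the first, take
$\beta(s)=((s-\kappa)/(s+\kappa))^j$. At $s=\kappa+i\omega$, Bernoulli's
inequality gives
\[
1-|\beta|^2\geq\bigl(1+\omega^2/(4j\kappa^2)\bigr)^{-1}.
\]
Since $sg(s)$ is bounded and $\delta(\kappa)<1$, the right side exceeds
$\|g(s)\|^2$ for all $\omega$ when $j$ is large. Now apply the maximum
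principle and Theorem~\ref{thm:closure}.
\end{proof}

\begin{example}
Consider the controller in Example~2 of \cite{WNZJ}, given gain $K\geq1$ and
bandwidth $\lambda$, so that $g(s)=K\lambda/(s+\lambda)$ and $D=1$. If $v_2$ is
only noise, Corollary~\ref{cor:threshold} gives arbitrary accuracy for
$\kappa>(K-1)\lambda$ and rules it out for $\kappa<(K-1)\lambda$. If the
response to $v_2$ must also be reproduced, there is a limit even for $K=1$. By
\eqref{eq:exact}, an error $\eps<\sqrt2-1$ then requires
\[
\lambda\leq\frac\kappa{(2\eps+\eps^2)^{-1/2}-1},
\]
and every smaller bandwidth is attainable.
\end{example}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the exact realization of \cite{WNZJ} is out of
reach of every stable network with finite pump strength $\kappa$. The infimal
$H^\infty$ error is asymptotic to $\frac12\|G_d\|^2\kappa^{-2d}$, and coming
within a large constant factor of it takes
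$(\frac d2+o(1))\log\kappa/\log\log\kappa$ oscillators.

The lower bounds allow losses. The constructions assume components without
intrinsic loss, and we have not bounded their photon numbers or their
sensitivity to parameter errors. The exact exponent for each fixed $N$ remains
open, as does the number of oscillators needed when $\Lambda$ is close to one.

\end{document}
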